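# Learning rate cycles pass the exponent 2/3 in glassy landscapes at low noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow in the spherical $p$-spin model is predicted to approach its threshold loss as $t^{-2/3}$, and the existing theory of learning rate schedules for this model is built on that exponent. We prove that in discrete time a schedule can do polynomially better. We take the dimension to infinity at a fixed number $k$ of steps, with a gradient noise that is positive and polynomially small in $k$. For every $\gamma<16/19$ and all large $k$, we construct positive learning rates with which projected gradient descent ends within $k^{-\gamma}$ of the threshold. They depend on $k$, but on neither the dimension nor the sample of the landscape, and no momentum is used. For every mixed model, the same rate of approach to the algorithmic threshold holds when the projection is replaced by a suitable constant weight decay and the output is normalized. The main ingredient is a lower bound on the distance that the dynamics must travel, which survives learning rates far above the stability limit. We also show that, outside the quadratic case, no method built from linear combinations of gradients has an exponent above $1$. The gap between $16/19$ and $1$ remains open.

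## Introduction

How much can be gained by scheduling the learning rate in a high-dimensional non-convex problem? D'Ascoli, Refinetti and Biroli [1] studied this question for Gaussian random losses in continuous time. They balance the optimization noise against the noiseless relaxation $t^{-2/3}$ of the $p$-spin model, and obtain the decay exponent $2/5$.

In continuous time, a schedule acts on the noiseless relaxation only by changing the clock. If steps are kept below the stability limit, $k$ iterations cover a time $O(k)$, so $k^{-2/3}$ appears to be the best possible result however weak the noise. We show that cyclical schedules with occasional very long steps do better.

**Setup.** On $\mathbb R^N$ we use $\langle x,y\rangle=N^{-1}\sum_i x_iy_i$ and $|x|^2=\langle x,x\rangle$. The loss $\mathcal L$ is a centered Gaussian polynomial with
$$\mathbb E\,\mathcal L(x)\mathcal L(y)=N\xi(\langle x,y\rangle),\qquad \xi(q)=\sum_{p=2}^{\bar p}c_p^2q^p\not\equiv0 .$$
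Set $\ell=\mathcal L/N$ and
$$\sigma(q)=\sqrt{\xi''(q)},\qquad V(q)=\int_0^q\sigma,\qquad \ell_{\rm th}=-V(1).$$
The value $\ell_{\rm th}$ is the algorithmic threshold [7, 8, 9]. For the pure model $\xi(q)=q^p/p$ it equals $-2\sqrt{p-1}/p$, the threshold loss of [1, 2].

Let $g_0,g_1,\dots$ be independent standard Gaussian vectors. Noisy gradient descent on the sphere starts from a uniform unit vector and iterates
$$x_{t+1}=\frac{y_t}{|y_t|},\qquad y_t=x_t-\eta_t\,\mathrm{Proj}_{x_t^\perp}\big(\nabla\mathcal L(x_t)+\sqrt{2T}\,g_t\big).\tag{1}$$
With a weight decay $z$ in place of the projection, it reads
$$x_{t+1}=x_t-\eta_t\big(\nabla\mathcal L(x_t)+zx_t+\sqrt{2T}\,g_t\big).\tag{2}$$
A *schedule* is a deterministic finite sequence of positive numbers $\eta_t$ that does not depend on $N$. Limits $N\to\infty$ are in probability, with everything else fixed.

**Contributions.** Our main result concerns the $p$-spin model of [1].

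**Theorem 1.** *Let $\xi(q)=q^p/p$ with $p\ge3$, and let $\gamma<16/19$ and $A\ge4$. For all large $k$ and every $T\in[k^{-A},k^{-4}]$, there is a schedule of at most $k$ steps for which the last iterate $x$ of (1) satisfies*
$$\lim_{N\to\infty}\ell(x)\le\ell_{\rm th}+k^{-\gamma}.$$

In many mixed models, gradient flow on the sphere is predicted to stop short of $\ell_{\rm th}$ [5]. With weight decay, the learning rate can also steer the norm, and the same rate holds for every mixture.

**Theorem 2.** *Let $\xi$ be any mixture, and let $\gamma<16/19$ and $A\ge4\bar p$. For all large $k$ and every $T\in[k^{-A},k^{-4\bar p}]$, there are $r,z>0$ and a schedule of at most $k$ steps with the following property. If $x_0$ is uniform on the sphere of radius $r$, the last iterate $x$ of (2) satisfies*
$$\lim_{N\to\infty}\ell(x/|x|)\le\ell_{\rm th}+k^{-\gamma}.$$

Here $r$ is small and $z$ is large. Both depend on $k$, and $z$ stays constant during the run.

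For the converse, a *$k$-step gradient method* is a procedure that evaluates $k$ gradients. Each query, and the output, must be a linear combination of $x_0,g_0,\dots,g_{k-1}$ and of the gradients already obtained. The coefficients may depend on anything, so momentum and schedules tuned in hindsight are included.

**Theorem 3.** *If $\xi$ is not purely quadratic, there is $c>0$ such that for every $k\ge1$, with probability tending to one, every unit output $x$ of a $k$-step gradient method has $\ell(x)\ge\ell_{\rm th}+c/k$.*

The best exponent attainable by a schedule at low noise therefore lies in $[16/19,1]$. We do not determine it, and we do not treat noise of fixed strength. The value $2/3$ for gradient flow serves only as a comparison and is not used in the proofs.

**Related work.** The exponent $2/3$ comes from a geometrical argument of Thalmann [3] and is supported by numerical integration [1, 4]. Sellke [6] proved that low-temperature Langevin dynamics reaches the threshold of pure models, without a rate. Subag [7] and El Alaoui, Montanari and Sellke [8] reach $\ell_{\rm th}$ in all mixtures using Hessians or memory. Huang and Sellke [9] showed that Lipschitz algorithms cannot pass it. We take from [7] the idea of growing the norm of the iterate. Theorem 3 is a quantitative form of this barrier for gradient methods.

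Acceleration by long steps goes back to Young and to Lebedev and Finogenov for quadratics; see [10]. For convex functions, the optimal predetermined schedules are now known [11, 12]. The closest results are those of He and Jiang [13] and of Liu, Zeng and Zhang [14]. They use adaptive long steps to find a gradient of size $G$ in about $G^{-7/4}$ iterations when the Hessian is Lipschitz. Our Lemma 2 is a variant of these results, and uses the spectral splitting familiar from [15].

Such worst-case results are not enough here. They associate a negative curvature $\varepsilon$ with gradients of size $\varepsilon^2$, which leads to a rate slower than $k^{-2/3}$. The scale behind the exponent $2/3$ is $\varepsilon^{5/4}$. Our main step is to establish that scale along a trajectory with unstable steps (Lemma 3 and Proposition 7). We use Gaussian conditioning as in [16], and the representation of the response by semicircular operators as in [17].

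## 1 The speed-stability trade-off in a simple convex problem

On a quadratic mode of curvature $\lambda\le1$, the steps from time $a$ to time $t$ multiply the error by
$$P_{a,t}(\lambda)=\prod_{a\le i<t}(1-\eta_i\lambda).$$
Speed requires a large sum of learning rates, while stability requires control of these products.

**The cycle.** Fix an integer $d\ge200$, and put $\tau_j=d^{2j}$ and $\kappa=\log27/(2\log d)$. The cycle $\mathsf C_0$ is a single step of size $1$. The cycle $\mathsf C_j$ consists of the $2d$ *long steps*
$$\frac{\tau_j}{1^2},\frac{\tau_j}{2^2},\dots,\frac{\tau_j}{d^2},\frac{\tau_j}{d^2},\dots,\frac{\tau_j}{2^2},\frac{\tau_j}{1^2},$$
with twelve copies of $\mathsf C_{j-1}$ before the first, between any two consecutive ones, and after the last. Each cycle is a palindrome.

In this section, $\eta_0,\dots,\eta_{n-1}$ is $\mathsf C_j$ multiplied by an amplitude $s\in(0,1]$. We write $\tau=\tau_j$ and $\theta=s\tau$, and let $\Lambda\ge j+1$. Until Section 3.2, constants $c,C>0$ depend only on $d$ and $\bar p$. The next three lemmas are proved in Appendix A.

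**Lemma 1.** *With $\|\cdot\|$ the supremum over $\lambda\in[-1/\tau,1]$:*

(a) $n\le\tau^{1/2+\kappa}$ *and* $\max_t\eta_t\le\theta\le\sum_t\eta_t\le4\theta$.

(b) $|P_{0,n}(\lambda)|\le(1+\theta\lambda)^{-1}$ *on* $[0,1]$.

(c) $\|P_{0,t}\|\le C$ *and* $\|P_{t,n}\|\le C$ *for all* $t$.

(d) $\sum_t\eta_t\|(1+\theta\lambda)P_{0,t}\|\le C\Lambda\theta$, *and* $\sum_{t\ge a}\eta_t\|P_{a,t}\|\le C\Lambda\theta$ *for all* $a$.

A full cycle thus covers a time $\tau$ in little more than $\sqrt\tau$ steps.

We will use the following consequence of (c) and (d). Let $M$ be self-adjoint with spectrum in $[-1/\tau,1]$, and let $y_{t+1}=(1-\eta_tM)y_t+p_t$ for $a\le t<n$. Then
$$|y_n|+\frac1{\Lambda\theta}\sum_{t\ge a}\eta_t|y_t|\le C\Big(|y_a|+\sum_{t\ge a}|p_t|\Big).\tag{3}$$

**Leaving the convex case.** For a general loss, a cycle makes progress as long as its path is short.

**Lemma 2.** *In a Hilbert space, let $x_{t+1}=x_t-\eta_t(\nabla f(x_t)+\mathsf n_t)$ with $|\mathsf n_t|\le\nu$, and let $\rho=\sum_t|x_{t+1}-x_t|$. Suppose that $\nabla^2f$ has norm at most $1$ and is $1$-Lipschitz on the ball of radius $\rho$ about $x_0$. If $\Lambda^2\tau\rho\le c$, then*
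$$f(x_n)\le f(x_0)-\frac{c\rho^2}{\Lambda^2\theta}+C\tau^3\nu^2 .$$

**A moving Hessian.** We also need to follow a linearized dynamics whose Hessian changes by $\omega$ during a cycle. Direct perturbation theory gives an error of order $\tau\omega$, which is too large to sum over many cycles. The factor $\tau$ disappears when the Hessian is a shifted square.

**Lemma 3.** *Let $D_0,\dots,D_{n-1}$ be operators with $\|D_t\|\le1$ and $\sum_t\|D_{t+1}-D_t\|\le\omega$. Let $\mu_t\in[0,1/\tau]$ satisfy $|\mu_t-\mu_0|\le\omega/\tau$. Let $J_{a,n}$ be the time-ordered product of $1-\eta_t(D_t^*D_t-\mu_t)$ over $a\le t<n$. If $\Lambda^2\tau\omega\le c$, then*
$$\|J_{a,n}\|\le C\quad\text{for all }a,\qquad \|J_{0,n}\|\le(1+\omega)\prod_t(1+\eta_t\mu_t).$$

## 2 Descent in random landscapes

### 2.1 The high-dimensional limit

**Solving the dynamics.** As $N\to\infty$, gradient methods see a deterministic polynomial on a Hilbert space.

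For a real Hilbert space $W$, let $\mathrm{Sym}\,W=\bigoplus_{p=2}^{\bar p}\mathrm{Sym}^{p-1}W$. Define
$$\phi(x)=\bigoplus_p\sqrt p\,c_p\,x^{\otimes(p-1)},\qquad\text{so that}\qquad\langle\phi(x),\phi(y)\rangle=\xi'(\langle x,y\rangle).$$
Let $\mathcal H_0=\mathbb R^{k+1}$. Its orthonormal basis stands for the initial direction and the noise vectors $g_0,\dots,g_{k-1}$.

Set $\mathcal H_{-1}=\{0\}$ and $\mathcal H_{j+1}=\mathcal H_0\oplus\mathrm{Sym}\,\mathcal H_j$. These spaces are nested. The completion $\mathcal H$ of their union comes with an isometry $U:\mathrm{Sym}\,\mathcal H\to\mathcal H$ that maps $\mathrm{Sym}\,\mathcal H_j$ onto $\mathcal H_{j+1}\ominus\mathcal H_0$. Define
$$E(x)=\langle x,U\phi(x)\rangle,\qquad F(x)=V(|x|^2)-E(x).$$

In $\mathbb R^N$, let $W_0$ be the span of $x_0,g_0,\dots,g_{k-1}$.

**Lemma 4.** *For large $N$ there is a random linear isometry $\iota:\mathcal H_k\to\mathbb R^N$ with the following properties.*

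- *It maps $\mathcal H_0$ onto $W_0$, and its basis to within $o(1)$ of $x_0/|x_0|,g_0,\dots,g_{k-1}$.*
- *For $j<k$, $\nabla\mathcal L(\iota\mathcal H_j)\subset\iota\mathcal H_{j+1}$.*
- *In probability and locally uniformly, $\ell\circ\iota\to-E$ on $\mathcal H_k$, and $\iota^{-1}\nabla\mathcal L\circ\iota\to-\nabla E$ on $\mathcal H_{k-1}$.*

The proof is in Appendix B.1. By induction on $t$, the iterates of (1) or (2) under a fixed schedule converge, through $\iota^{-1}$, to those of the same algorithm run on $-E$. It therefore suffices to construct schedules in $\mathcal H$. Any choice made there is automatically independent of $N$ and of the sample.

**The threshold.** On the unit sphere, $F$ is the excess of the limiting loss over $\ell_{\rm th}$.

**Lemma 5.** *$F\ge0$ on $\mathcal H$. If $\xi$ is not purely quadratic, then $F(x)\ge c(\xi)/(k+1)$ for all unit $x\in\mathcal H_k$.*

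*Proof.* Let $m_j$ be the projection of $x$ on $\mathcal H_j$, and let $q_j=|m_j|^2$. The projection of $\phi(x)$ on $\mathrm{Sym}\,\mathcal H_j$ is $\phi(m_j)$. Hence
$$E(x)=\sum_{j\ge0}\big\langle m_{j+1}-m_j,\;U(\phi(m_j)-\phi(m_{j-1}))\big\rangle.\tag{4}$$
The $j$-th term vanishes if $q_j=0$. Otherwise it is at most
$$\frac{\sigma(q_j)}2(q_{j+1}-q_j)+\frac{\xi'(q_j)-\xi'(q_{j-1})}{2\sigma(q_j)} .$$
Since $\sigma$ is nondecreasing, the second summand is at most $\frac12\int_{q_{j-1}}^{q_j}\sigma$. Summing over $j$ gives
$$F(x)\ge\frac12\sum_{j\ge-1}\int_{q_j}^{q_{j+1}}\big(\sigma(q)-\sigma(q_j)\big)\,dq\ge0 .$$
For a unit $x\in\mathcal H_k$, the points $q_j$ cut $[\frac12,1]$ into at most $k+1$ intervals. If $\xi$ is not purely quadratic, $\sigma'$ has a positive lower bound there. The Cauchy–Schwarz inequality gives the second claim. ∎

*Proof of Theorem 3.* By Lemma 4, every output lies in $\iota\mathcal H_k$, and $\ell\circ\iota\to-E$ uniformly on the unit sphere of $\mathcal H_k$. Apply Lemma 5. ∎

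### 2.2 Curvature analysis

Consider any trajectory in $\mathcal H$ that starts from a multiple of the initial direction and satisfies
$$x_{t+1}=x_t-\eta_t\big(-\nabla E(x_t)+z_tx_t+\nu_tg_t\big)\tag{5}$$
for some scalars $z_t,\nu_t$. We describe its response to one noise vector.

Let $h(x)=\bigoplus_p\sqrt{p(p-1)}\,c_p\,x^{\otimes(p-2)}$, so that $\langle h(x),h(y)\rangle=\xi''(\langle x,y\rangle)$. Write $h(x_t)=\sigma_te_t$ with $\sigma_t=\sigma(|x_t|^2)$ and $|e_t|=1$.

Take the full Fock space over the space in which $h$ takes its values. Let $\Omega$ be its vacuum, and let
$$\mathsf a(e)\psi=e\otimes\psi,\qquad S(e)=\mathsf a(e)+\mathsf a(e)^*.$$
The semicircular operator $z_t-\sigma_tS(e_t)$ plays the role of the bulk of the Hessian at $x_t$. We use three standard facts [18].

- The state $X\mapsto\langle\Omega,X\Omega\rangle$ is a trace on polynomials in the operators $S(e)$.
- For unit $e$, $\|S(e)\|=2$.
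- For unit $e$, $e^{\otimes i}=\mathsf U_i(S(e)/2)\Omega$, where $\mathsf U_i$ is the Chebyshev polynomial of the second kind. It satisfies $|\mathsf U_i|\le i+1$ on $[-1,1]$.

**Lemma 6.** *Let $a<b$ and $x_a\ne0$. Let $J$ be the time-ordered product of $1-\eta_t(z_t-\sigma_tS(e_t))$ over $a<t<b$. Then*
$$(\eta_a\nu_a)^2\sum_{i\ge0}\langle e_a^{\otimes i},J\Omega\rangle^2\le|x_b|^2 .$$

The proof is in Appendix B.2. The inequality holds for the nonlinear dynamics and for steps of any size.

## 3 Reaching the threshold: rounds and stages

### 3.1 One stage

A stage multiplies the norm of the iterate by about four while keeping $F$ of order $\varepsilon$. We work on the annulus $\mathcal A=\{\frac1{20}\le|x|\le2\}$ and run noisy gradient descent on
$$f(x)=F(x)-\varepsilon\log|x|^2 .$$
This is (5) with $z_t=2\sigma_t-\mu_t$ and $\mu_t=2\varepsilon/|x_t|^2$.

Assume that $\xi(1)\le b_0^2$ and $\varepsilon\le\varepsilon_0$, for small constants $b_0,\varepsilon_0$. On $\mathcal A$ we then have $\sigma\le\frac14$. The first three derivatives of $F$ are bounded by $\frac12$, and those of $f$ by $1$. Since $\|Dh(x)\|\le\bar p\,|h(x)|/|x|$, both $h/|h|$ and $\sqrt{\sigma(|x|^2)}$ have derivatives bounded by $C$.

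The noise amplitude $\nu_t$ may be any continuous function of $x_t$ that satisfies, on $\mathcal A$ and for some $\Lambda\ge1$,
$$e^{-\Lambda}\le\nu_t\le\varepsilon^2\Lambda^{-3}.\tag{6}$$
In particular $\Lambda\ge2\log(1/\varepsilon)$.

**The schedule.** Let $\tau=\tau_j$ be the largest of the $\tau_j$ not exceeding $\varepsilon^{-5/8}$. Put
$$\delta=\frac{c_0}{\Lambda^2\tau},$$
where $c_0\le1/100$ is a small constant.

A *round* is one run of the cycle $s\,\mathsf C_j$. Its path length is continuous in $s$ and tends to $0$ with $s$. We take the first $s\in(0,1]$ at which this length equals $\delta$, and $s=1$ if there is none. The path length is at most $8s\tau$, so $s\ge\delta/(8\tau)$.

The *duration* of a sequence of steps is the sum of its learning rates. The next result says that the average speed of the dynamics is at least $\varepsilon^{5/4}$, up to powers of $\Lambda$.

**Proposition 7.** *Let $\Theta=C_1\Lambda/\varepsilon$, with $C_1$ a large constant. Consider consecutive rounds, not including the first round of the stage, whose total duration lies in $[\Theta,2\Theta]$. If the stage has stayed in $\mathcal A$ until their end, their total path length $L$ is at least $c\,\Theta^{-1/4}$.*

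*Proof.* We may assume $L\le1$. Let the rounds consist of the steps $a<t<b$, so that step $a$ ends the preceding round. Since $\mathsf a(e_t)^*\mathsf a(e_t)=1$,
$$z_t-\sigma_tS(e_t)=D_t^*D_t-\mu_t,\qquad D_t=\sqrt{\sigma_t}\,\big(1-\mathsf a(e_t)\big).$$
In a round of path length $\rho\le\delta$, Lemma 3 applies with $\omega=C\rho$, provided $c_0$ and $\varepsilon_0$ are small. Put
$$K_t=1-\frac{\eta_tD_t^*D_t}{1+\eta_t\mu_t},\qquad \pi=\prod_{a<t<b}(1+\eta_t\mu_t).$$
Then $J=\pi K_{b-1}\cdots K_{a+1}$. Since $\eta_t\mu_t\le1$ and $\mu_t\ge\varepsilon/2$, we have $\pi\ge e^{\varepsilon\Theta/4}$. Apply the first bound of Lemma 3 to the round containing $t$, and the second to all later rounds. This gives
$$\|K_{b-1}\cdots K_t\|\le Ce^{CL}\le C\qquad(a<t<b).\tag{7}$$

We now follow an approximate eigenvector at the edge of the spectrum. Fix a nonzero smooth function supported in $(0,1)$. For a large integer $m$, let $\alpha_i$ be its values at the points $i/m$, normalized so that $\sum\alpha_i^2=1$. Set $\psi_t=\sum_i\alpha_i\,e_t^{\otimes i}$.

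The operator $2-S(e_t)$ acts on the coefficients as a second difference. Also, $|e^{\otimes i}-e'^{\otimes i}|^2\le i|e-e'|^2$ for unit vectors. Therefore
$$|D_t^*D_t\psi_t|\le Cm^{-2},\qquad|\psi_{t+1}-\psi_t|\le C\sqrt m\,|x_{t+1}-x_t|.$$
Telescoping the errors $K_t\psi_t-\psi_{t+1}$ and using (7), we obtain
$$|\pi^{-1}J\psi_a-\psi_a|\le C\big(\Theta m^{-2}+\sqrt m\,(L+\delta)\big).$$

Take $m=\lceil C'\sqrt\Theta\,\rceil$, with $C'$ so large that the first term contributes at most $\frac14$. For fixed $C_1$, the quantity $\sqrt m\,\delta$ is small when $\varepsilon_0$ is small. If $L<c\,\Theta^{-1/4}$ with $c$ small, the right side is thus at most $\frac12$, and $\langle\psi_a,J\psi_a\rangle\ge\pi/2$.

On the other hand, $\psi_a=X\Omega$, where $X$ is a polynomial in $S(e_a)$ with $\|X\|\le m^2$. By the trace property, $\langle\psi_a,J\psi_a\rangle=\langle X^2\Omega,J\Omega\rangle$. The vector $X^2\Omega$ has norm at most $m^2$ and lies in the span of the $e_a^{\otimes i}$. Lemma 6 now gives
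$$e^{C_1\Lambda/4}\le\pi\le\frac{4m^2}{\eta_a\nu_a}\le\frac{32\,m^2\tau e^{\Lambda}}{\delta}\le C_1e^{C\Lambda},$$
with $C$ independent of $C_1$. This is false for large $C_1$. ∎

**Choice of the cycle length.** Longer cycles cover more time per step, but they must be scaled down more often. The two counts in the next proof are of orders $\varepsilon\tau^3$ and $\varepsilon^{-3/2}/\tau$. They balance at $\tau=\varepsilon^{-5/8}$.

**Proposition 8.** *Let $x$ be an iterate of (5) with $\frac14\le|x|<1$ and $F(x)\le\varepsilon$. Within $C\Lambda^6\varepsilon^{-19/16-\kappa}$ further steps, the rounds reach a point $x'$ with $1\le|x'|\le1+\delta$ and $F(x')\le5\varepsilon$.*

*Proof.* Run rounds until one ends at norm at least $1$, or until $R=\lceil C_2\Lambda^6\varepsilon^{-7/8}\rceil$ rounds have been run.

By (6), the noise terms of Lemma 2 add up to at most $CC_2\varepsilon^{5/4}$. This is at most $\varepsilon$ if $\varepsilon_0$ is small. So the endpoint $y$ of every round satisfies
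$$F(y)-\varepsilon\log|y|^2\le f(x)+\varepsilon\le(2+\log16)\,\varepsilon .\tag{8}$$
Since $F\ge0$, this forces $|y|\ge1/(4e)$. By induction, all iterates stay in $\mathcal A$ and Lemma 2 applies to every round.

We also have $f(y)\ge-\varepsilon$. Writing $\rho_i,\theta_i$ for the parameters of round $i$ and summing Lemma 2, we get
$$\sum_i\rho_i^2/\theta_i\le C\Lambda^2\varepsilon .\tag{9}$$

A round with $s<1$ has $\rho_i=\delta$. By (9), the number of such rounds is at most
$$C\Lambda^2\varepsilon\tau/\delta^2\le C\Lambda^6\varepsilon\tau^3\le C\Lambda^6\varepsilon^{-7/8}.$$

To count the other rounds, split all rounds after the first into consecutive groups of duration in $[\Theta,2\Theta]$, with at most one shorter group at the end. By Cauchy–Schwarz and Proposition 7, each full group contributes at least $L^2/(2\Theta)\ge c\,\Theta^{-3/2}$ to (9). The total duration is therefore at most
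$$C\Lambda^2\varepsilon\,\Theta^{5/2}\le C\Lambda^{9/2}\varepsilon^{-3/2}.$$
A round with $s=1$ has duration at least $\tau$, so there are at most $C\Lambda^{9/2}\varepsilon^{-7/8}$ of them.

These constants do not depend on $C_2$. For large $C_2$, fewer than $R$ rounds are run, so the last one ends at a point $x'$ with $1\le|x'|\le1+\delta$. Then (8) gives $F(x')\le5\varepsilon$. Finally, each round has at most $\tau^{1/2+\kappa}\le\varepsilon^{-5/16-\kappa}$ steps. ∎

### 3.2 Chaining the stages

From now on, constants may also depend on $\xi,\gamma$ and $A$. Choose a positive $\gamma'\in(\gamma,16/19)$, and then $d$ so large that $\gamma'(19/16+\kappa)<1$. Put
$$\Lambda=A\log k,\qquad \beta=\min(b_0,\varepsilon_0/\bar p),\qquad \varepsilon_i=2^{1-i}\varepsilon_0 .$$
Let $I$ be the last index with $\varepsilon_I\ge k^{-\gamma'}$. For $1\le i\le I$, set $r_i=4^{i-I}$ and $a_i=\sqrt{\xi(r_i^2)}/\beta$. Note that $r_1\ge k^{-2}$.

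In stage $i$ we measure lengths in units of $r_i$ and losses in units of $a_i$. The mixture becomes $\xi(r_i^2q)/a_i^2$, whose value at $1$ is $\beta^2$. The function $F$ becomes $F(r_i\,\cdot)/a_i$. The whole trajectory keeps the form (5), with positive learning rates and with noise amplitudes multiplied by $r_i/a_i$.

Start at radius $r_1/4$. Since $E=0$ on $\mathcal H_0$, in the units of the first stage $F=V(1/16)\le\bar p\beta\le\varepsilon_1$. Apply Proposition 8 with $\varepsilon=\varepsilon_i$ for $i=1,\dots,I$ in turn. We have $a_{i+1}\ge16a_i$, so the output of stage $i$, in the next units, has $F\le5\varepsilon_i/16\le\varepsilon_{i+1}$ and norm in $[\frac14,1)$. The induction thus continues, provided (6) holds at every stage.

For large $k$, the total number of steps is at most
$$C\Lambda^6\varepsilon_I^{-19/16-\kappa}\le k/3 .$$
In the units of the last stage, $F\ge0$ and $\|\nabla^2F\|\le1$ give $|\nabla F|^2\le2F$ at the output $x$. Hence $F(x/|x|)\le2F(x)+\delta^2$. In the original units,
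$$F(x/|x|)\le Ck^{-\gamma'}<k^{-\gamma}.\tag{10}$$
It remains to check (6) and to realize this trajectory by (1) or (2).

*Proof of Theorem 1.* Take $\nu_t=\sqrt{2T}\,|x_t|^{p-1}$. In the units of any stage this lies between $c\sqrt T$ and $C\sqrt T$, so (6) holds for large $k$.

Let $\hat x_t=x_t/|x_t|$. The number $\lambda_t=\langle x_{t+1},\hat x_t\rangle$ is positive, because each step is shorter than $|x_t|$. By the homogeneity of $E$, and since $g_t\perp x_t$,
$$x_{t+1}=\lambda_t\hat x_t-\eta_t|x_t|^{p-1}\,\mathrm{Proj}_{\hat x_t^\perp}\big(-\nabla E(\hat x_t)+\sqrt{2T}g_t\big).$$
So $\hat x_t$ follows (1) on the loss $-E$, with the positive learning rates $\eta_t|x_t|^{p-1}/\lambda_t$. Lemma 4 and (10) complete the proof. ∎

*Proof of Theorem 2.* Take $\nu_t=\sqrt{4T}$. In the units of stage $i$ this lies between $c\sqrt T$ and $C\sqrt T\,r_1^{1-\bar p}\le Ck^{-2}$, so (6) holds. We obtain a trajectory of (5) that satisfies (10), with a varying weight decay $z_t$.

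Let $z$ be a large constant and $M_t=1+\eta_t(z-z_t)$. Replace step $t$ by three steps of (2), with learning rates
$$\eta_t/M_t,\qquad(1+M_t)/z,\qquad2/z .$$
Let $g',g''$ be the noise vectors of the first two. The first step maps $x$ to $y/M_t$, where
$$y=x-\eta_t\big(-\nabla E(x)+z_tx+\sqrt{2T}g'\big).$$
As $z\to\infty$, the second gives $-y-\eta_t\sqrt{2T}g''+o(1)$, because $\nabla E(0)=0$. The third changes the sign, up to $o(1)$.

The three steps therefore converge, locally uniformly in $x$, to step $t$ of (5) with the unit noise vector $(g'-g'')/\sqrt2$. These vectors are orthonormal for different $t$ and orthogonal to the initial direction, which is all that the construction used. For large $z$, the strict inequality (10) persists, and there are at most $k$ steps. Apply Lemma 4. ∎

## Conclusion

At polynomially small noise, the best learning rate schedule in the $p$-spin model has an exponent between $16/19$ and $1$, well above the value $2/3$ predicted for gradient flow. The landscape enters the construction in two ways. Its threshold gives a nonnegative potential $F$, and the square-root edge of its Hessian spectrum forces a speed of about $\varepsilon^{5/4}$ or more.

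The only worst-case ingredient is the restriction of each cycle to a path of length about $1/\tau$. If cycles of duration $1/\varepsilon$ could be used at this speed, the same count would give the exponent $1$. We leave this open, along with the case of exactly zero noise.

## A Dynamics of a cycle

### A.1 The quadratic case: proof of Lemma 1

Replacing $\lambda$ by $s\lambda$ reduces the lemma to $s=1$.

**(a)** The lengths satisfy $n_j=(24d+12)n_{j-1}+2d\le27d\,n_{j-1}$. The durations satisfy
$$t_j=(24d+12)t_{j-1}+2\tau_j\sum_{i\le d}i^{-2}.$$
Since $4(24d+12)/d^2+\pi^2/3<4$, induction gives $\tau_j\le t_j\le4\tau_j$. The largest step is $\tau_j$.

It follows that all products lie in $[1,e^4]$ for $\lambda\in[-1/\tau,0]$. Below we need only consider $\lambda\in[0,1]$. Write $u=\tau_{j-1}\lambda$.

**(b)** The case $j=0$ is clear. The long steps of $\mathsf C_j$ contribute $Q(u)^2$, where $Q(u)=\prod_{i\le d}(1-d^2u/i^2)$. By induction it suffices to show
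$$Q(u)^2\le\frac{(1+u)^{24d}}{1+d^2u}.$$

If $u\le\frac14$, put $v=d\sqrt u$. Then $\prod_{i>d}(1-v^2/i^2)\ge e^{-2du}$. The product formula for the sine gives
$$Q(u)^2\le\Big(\frac{\sin\pi v}{\pi v}\Big)^2e^{4du}\le\frac{(1+u)^{8d}}{1+v^2}.$$

If $u\ge\frac14$, then
$$|Q(u)|\le\frac{d^{2d}}{d!^2}(1+u)^d\le e^{2d}(1+u)^d\le(1+u)^{10d},$$
because $(5/4)^9>e^2$. Moreover $(1+u)^{4d}\ge1+6d^2u^2\ge1+d^2u$.

**(c)** Call the long steps and the copies of $\mathsf C_{j-1}$ the *items* of $\mathsf C_j$. In modulus, a long step contributes at most $1+d^2u$, and a copy at most $(1+u)^{-1}$.

A proper prefix of $\mathsf C_j$ is a concatenation, over $i=j,\dots,1$, of initial runs of whole items of $\mathsf C_i$. Each long step is preceded by twelve copies. With $u_i=\tau_{i-1}\lambda$, the run at level $i$ thus contributes at most
$$\max\Big(1,\frac{1+d^2u_i}{(1+u_i)^{12}}\Big)^{2d}.$$
This equals $1$ if $u_i\ge d^2$, and is always at most $e^{2d^3u_i}$. The $u_i$ below $d^2$ form a geometric sequence with sum at most $2d^2$. So every prefix is bounded by $e^{4d^5}$. The same holds for suffixes, since the cycle is a palindrome.

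**(d)** Consider a run of consecutive whole items of $\mathsf C_j$. Counting copies against long steps shows that it contributes at most

- $C(1+u)$ in all cases;
- $C$ if it does not end with a long step;
- $C/(1+u)$ if it is a nonempty initial run.

Let $X_j=\sum_t\eta_t\|\lambda P_{0,t}\|$. For $t$ beyond the first item, the third bound and (c) give $\|\lambda P_{0,t}\|\le C/\tau_{j-1}$. Hence $X_j\le X_{j-1}+C$. Together with (a) and (c), this proves the first claim, with $j+1$ in place of $\Lambda$.

Let $Y_j=\max_a\sum_{t\ge a}\eta_t\|P_{a,t}\|$. The times $t$ in the same item as $a$ contribute at most $Y_{j-1}+\tau_j$. For $t$ in a later item, $P_{a,t}$ is the product of a suffix of $\mathsf C_{j-1}$, a run of whole items, and a prefix of $\mathsf C_{j-1}$, each possibly empty.

If that later item is a long step, the second bound applies, and it contributes at most $C\tau_j$. If it is a copy, the first bound and the first claim at level $j-1$ give at most $Cj\tau_{j-1}$. So $Y_j\le Y_{j-1}+Cj\tau_j$, and $Y_j\le C(j+1)\tau_j$. ∎

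### A.2 A smooth loss: proof of Lemma 2

Let $H=\nabla^2f(x_0)$, $G_t=\nabla f(x_t)$, $y_t=x_t-x_0$ and $\Delta_t=y_{t+1}-y_t$. Put $\zeta=\rho^2+4\tau\nu$. Taylor's formula gives
$$\Delta_t=-\eta_t(G_0+Hy_t+\mathsf e_t),\qquad|\mathsf e_t|\le\zeta,\tag{11}$$
$$G_{t+1}=(1-\eta_tH)G_t+p_t,\qquad\sum_t|p_t|\le\zeta.\tag{12}$$
Superscripts $+$ and $-$ denote the spectral projections on $H\ge0$ and $H<0$. With $q(y)=\langle G_0,y\rangle+\frac12\langle y,Hy\rangle$,
$$f(x_n)-f(x_0)\le q(y_n^+)+q(y_n^-)+\rho^3 .$$
Define $\Gamma=\Gamma_++\Gamma_-$ by
$$\Gamma_+=\frac\theta2\big\langle G_0^+,(1+\theta H)^{-1}G_0^+\big\rangle,\qquad\Gamma_-=\sum_t\frac{|\Delta_t^-|^2}{2\eta_t},$$
where the inverse is taken on the subspace $H\ge0$.

**Negative curvature.** By concavity and (11),
$$q(y_{t+1}^-)-q(y_t^-)\le-\frac{|\Delta_t^-|^2}{\eta_t}+\zeta|\Delta_t^-|\le-\frac{|\Delta_t^-|^2}{2\eta_t}+\frac{\eta_t\zeta^2}2 .$$
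So $q(y_n^-)\le-\Gamma_-+2\theta\zeta^2$.

**Nonnegative curvature.** Let $\bar y$ be the endpoint of (11) on this subspace when the errors $\mathsf e_t$ are dropped. Then $G_0^++H\bar y=P_{0,n}(H)G_0^+$.

By Lemma 1(b), $(1-P_{0,n}(\lambda)^2)/\lambda\ge\theta/(1+\theta\lambda)$ on $[0,1]$, which gives $q(\bar y)\le-\Gamma_+$. It also gives
$$|P_{0,n}(H)G_0^+|\le|(1+\theta H)^{-1}G_0^+|\le\sqrt{2\Gamma_+/\theta}.$$

Let $w=y_n^+-\bar y$. Applying (3) to (11) gives $|w|\le C\theta\zeta$. Applying it to (12) gives $|G_n^+-P_{0,n}(H)G_0^+|\le C\zeta$. Since $|G_n-G_0-Hy_n|\le\zeta$, we get $|Hw|\le C\zeta$. Therefore
$$q(y_n^+)\le-\Gamma_++C\zeta\sqrt{\theta\Gamma_+}+C\theta\zeta^2 .$$
Altogether,
$$f(x_n)-f(x_0)\le-\Gamma/2+C\theta\zeta^2+\rho^3.\tag{13}$$

**Path length.** By Cauchy–Schwarz, $\sum_t|\Delta_t^-|\le\sqrt{8\theta\Gamma_-}$. By (12), (3) and the first part of Lemma 1(d),
$$\sum_t\eta_t|G_t^+|\le C\Lambda\theta\big(|(1+\theta H)^{-1}G_0^+|+\zeta\big).$$
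Hence $\rho\le C\Lambda(\sqrt{\theta\Gamma}+\theta\zeta)$, so that $\Gamma\ge c\rho^2/(\Lambda^2\theta)-\theta\zeta^2$.

Insert this in (13). When $\Lambda^2\theta\rho$ is small, the terms $\theta\rho^4$ and $\rho^3$ are absorbed by the main term. The remaining error is at most $C\tau^3\nu^2$. ∎

### A.3 A moving Hessian: proof of Lemma 3

Write $D=D_0$ and $\mu=\mu_0$. Let $u_{t+1}=(1-\eta_t(D_t^*D_t-\mu_t))u_t$.

**The first bound.** The operator $D_t^*D_t-\mu_t$ is within $3\omega$ of $D^*D-\mu$. Apply (3) from time $a$, with $|p_t|\le3\omega\eta_t|u_t|$. Since $\Lambda\theta\omega$ is small, the forcing is absorbed by the left side, and $|u_n|\le C|u_a|$.

**A norm adapted to the cycle.** Let $\pi_t=\prod_{i<t}(1+\eta_i\mu_i)$ and $|u|_*^2=|u|^2+\theta|Du|^2$. We claim that
$$|J_{0,n}u_0|_*^2\le(1+\omega)\,\pi_n^2\,|u_0|_*^2 .\tag{14}$$
Set $D_n=D$. Of the variation of $(D_t)$, the proof uses only that $\|D_t-D\|\le\omega$ and that the total variation up to time $n$ is at most $2\omega$. Since the cycle is a palindrome, (14) then also holds for $J_{0,n}^*$, in the same norm. The spectral radius of $J_{0,n}^*J_{0,n}$ is therefore at most $(1+\omega)\pi_n^2$, which proves the lemma.

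**Proof of (14).** Put $\alpha=|u_0|$ and $\beta=|Du_0|\le\alpha$. Let
$$b_t=D_tu_t,\qquad Z=\sum_t\eta_t|b_t|,\qquad Y=\omega(\alpha+Z).$$
We have $1\le\pi_t\le e^4$ and
$$\frac{u_t}{\pi_t}=u_0-\sum_{i<t}\frac{\eta_i}{\pi_{i+1}}D_i^*b_i,\tag{15}$$
$$b_{t+1}=\big(1-\eta_t(D_tD_t^*-\mu_t)\big)b_t+(D_{t+1}-D_t)u_{t+1}.\tag{16}$$
By (15), $|u_t|\le C(\alpha+Z)$. So (16) has the form required by (3), with $M=DD^*-\mu$ and $\sum|p_t|\le CY$. This gives $Z\le C\Lambda\theta(\beta+Y)$. Absorbing the term $\omega Z$,
$$Z\le C\Lambda\theta(\beta+\omega\alpha),\qquad Y\le C\omega(\alpha+\Lambda\theta\beta).\tag{17}$$

Let bars denote the same quantities for the frozen system $D_t\equiv D$, $\mu_t\equiv\mu$. Then $|\pi_t-\bar\pi_t|\le C\omega$, and (3) gives
$$|b_n-\bar b_n|\le CY,\qquad\sum_t\eta_t|b_t-\bar b_t|\le C\Lambda\theta Y .$$
Write $u_n/\pi_n=v+w$, where $v=\bar u_n/\bar\pi_n$.

The frozen part is $v=\tilde P(D^*D)u_0$, with $\tilde P(\lambda)=P_{0,n}(\lambda-\mu)/P_{0,n}(-\mu)$. For $\lambda\in[\mu,1]$, Lemma 1(b) and $P_{0,n}(-\mu)\ge1+\theta\mu$ give $|\tilde P|\le(1+\theta\lambda)^{-1}$. For $\lambda\in[0,\mu]$, the bound $\eta_t\mu\le1$ gives $0\le\tilde P\le e^{-\theta\lambda/2}$. In both cases $(1+\theta\lambda)\tilde P^2\le1$. Hence $|v|_*\le\alpha$ and $|Dv|\le\beta$.

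For the remainder, $|Dw|\le CY$. By (15), $w=D^*w_1+w_2$ with $|w_1|\le C\Lambda\theta Y$ and $|w_2|\le C\omega Z$. Consequently
$$|\langle v,w\rangle|\le\beta|w_1|+\alpha|w_2|,\qquad|w|^2\le2|Dw||w_1|+|w_2|^2 .$$
Expand $|v+w|_*^2$, and then use (17) and the smallness of $\Lambda\theta\omega$:
$$\begin{aligned}|v+w|_*^2&\le\alpha^2+C\big(\Lambda\theta(\beta Y+Y^2)+\alpha\omega Z+\omega^2Z^2\big)\\&\le\alpha^2+C\Lambda\theta\big(\omega\alpha\beta+\omega^2\alpha^2+\Lambda\theta\omega\beta^2\big)\\&\le(1+C\Lambda^2\theta\omega^2)\,\alpha^2+\big(\tfrac12+C\Lambda^2\theta\omega\big)\theta\beta^2 .\end{aligned}$$
When $\Lambda^2\tau\omega$ is small, this implies (14). ∎

## B Dynamics in the high-dimensional limit

### B.1 The limiting landscape: proof of Lemma 4

Write $-\ell(x)=\sum_pc_p\,\mathsf G_p[x^{\otimes p}]$. The $\mathsf G_p$ are independent Gaussian linear forms on $\mathrm{Sym}^p\,\mathbb R^N$, with covariance $N^{-1}$ times the inner product. Define $U_N:\mathrm{Sym}\,\mathbb R^N\to\mathbb R^N$ by
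$$\langle y,U_Nw\rangle=\sqrt p\;\mathsf G_p[\mathrm{sym}(y\otimes w)]\qquad(w\in\mathrm{Sym}^{p-1}\mathbb R^N).$$
Then $-\nabla\mathcal L(x)=U_N\phi(x)$. Set $W_{-1}=\{0\}$ and $W_{j+1}=W_j+U_N\,\mathrm{Sym}\,W_j$ for $j\ge0$. The dimensions of these spaces are bounded independently of $N$.

Condition on $x_0$, on the noise vectors, and on the restriction of $U_N$ to $\mathrm{Sym}\,W_{j-1}$. This determines $W_j$. It reveals $\mathsf G_p$ exactly on the symmetric tensors with at most one factor orthogonal to $W_{j-1}$. At each stage the newly revealed subspace is determined by what was revealed before. Hence the conditional law of $\mathsf G_p$ on the orthogonal complement is still its original Gaussian law. This has two consequences.

1. For $m\in W_{j-1}$ and $y\in W_j\ominus W_{j-1}$, the terms of $\ell(m+y)$ of degree at least two in $y$ have boundedly many coefficients, each $O(N^{-1/2})$ in probability.
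2. The map $\mathrm{Proj}_{W_j^\perp}U_N$ vanishes on $\mathrm{Sym}\,W_{j-1}$. On $\mathrm{Sym}\,W_j\ominus\mathrm{Sym}\,W_{j-1}$, in orthonormal bases, it is a matrix with boundedly many columns and independent $\mathcal N(0,1/N)$ entries. It is therefore within $o(1)$ of its polar part, which is an isometry onto $W_{j+1}\ominus W_j$.

Define $\iota$ on $\mathcal H_0$ by orthonormalizing $x_0,g_0,\dots,g_{k-1}$. Extend it inductively to
$$\mathcal H_{j+1}\ominus\mathcal H_j=U(\mathrm{Sym}\,\mathcal H_j\ominus\mathrm{Sym}\,\mathcal H_{j-1})$$
by these polar parts. Then $\iota\mathcal H_j=W_j$, which gives the first two claims.

In the notation of Lemma 5, consequence 1 gives $\ell(\iota m_0)=o(1)$. Together with consequence 2, it also gives
$$\ell(\iota m_j)-\ell(\iota m_{j+1})=\big\langle m_{j+1}-m_j,\;U(\phi(m_j)-\phi(m_{j-1}))\big\rangle+o(1),$$
locally uniformly in $x$. By (4), $\ell\circ\iota\to-E$ on $\mathcal H_k$.

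These are polynomials of bounded degree on a fixed finite-dimensional space, so their gradients converge too. For $x\in\mathcal H_{k-1}$, we have $\nabla\mathcal L(\iota x)\in W_k$ and
$$\nabla E(x)=U\phi(x)+D\phi(x)^*U^*x\in\mathcal H_k .$$
The full gradients therefore coincide with the gradients of the restrictions. ∎

### B.2 The response: proof of Lemma 6

Let $g_{-1}$ denote the initial direction. We have $D\phi(x)^*\phi(y)=\xi''(\langle x,y\rangle)\,y$. So a representation
$$x_t=\sum_{s<t}B_{ts}\,g_s+\sum_{0\le s<t}R_{ts}\,U\phi(x_s)\tag{18}$$
implies
$$\nabla E(x_t)=U\phi(x_t)+\sum_{0\le s<t}R_{ts}\,\xi''(\langle x_t,x_s\rangle)\,x_s .$$
Substituting this in (5) defines recursively coefficients for which (18) holds at all times.

With the same coefficients, define vectors in Fock space by
$$w_t=B_{ta}\,\Omega+\sum_{0\le s<t}R_{ts}\;h(x_s)\otimes w_s .$$
They vanish for $t\le a$, and
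$$\mathsf a(h(x_t))^*w_t=\sum_sR_{ts}\,\xi''(\langle x_t,x_s\rangle)\,w_s .$$
The recursion for the coefficients therefore gives
$$w_{t+1}=\big(1-\eta_t(z_t-\sigma_tS(e_t))\big)w_t-\eta_a\nu_a\mathbf 1_{t=a}\,\Omega .$$
Hence $w_b=-\eta_a\nu_aJ\Omega$.

In $\mathcal H$, let $v_0=g_a$ and $v_i=\sigma_a^{-1}UD\phi(x_a)v_{i-1}$. We claim that
$$\langle v_i,x_t\rangle=\langle e_a^{\otimes i},w_t\rangle\qquad\text{for all }i,t.\tag{19}$$
For $i=0$, both sides equal $B_{ta}$. For $i\ge1$, both satisfy the recursion
$$X_{i,t}=\sigma_a^{-1}\sum_sR_{ts}\,\xi''(\langle x_a,x_s\rangle)\,X_{i-1,s}.$$
This proves (19).

Taking $t=a$ in (19) shows that every $v_i$ is orthogonal to $x_a$. On $x_a^\perp$, the map $\sigma_a^{-1}UD\phi(x_a)$ is an isometry, and its range is orthogonal to $g_a$. The $v_i$ are thus orthonormal. Bessel's inequality for $x_b$, together with (19), proves the lemma. ∎
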